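# On Worst-Case Accuracy of Linearly Demodulated Extremum Seeking with Delay Uncertainty and Small Disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremum seeking (ES) tolerates a time-varying delay uncertainty $\bar d$ if its dither period $\varepsilon$ is long enough. A recent design for non-quadratic static maps with $n$ inputs takes $\varepsilon\ge 2^{n+1}\bar d$. Is such a period needed?

We study all periodic loops whose estimate depends linearly on the measurement, with any dither, demodulator, gain or linear filter. The maps satisfy a secant condition with constant $\mu$ and have a bounded Hessian that is $L_2$-Lipschitz at the optimizer. The disturbance bound $\nu^*$ lies below a threshold that is polynomially small in $n$. For $\varepsilon\ge16n^2\bar d$ and any known positive constant delay, we prove that the smallest worst-case ultimate error is, within absolute constants,
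$$\frac{(L_2\nu^{*2})^{1/3}}{\mu}\,\max\Big\{n^{1/3},\ \frac{n^{1/2}}{\ln^{1/6}(\varepsilon/\bar d)}\Big\}.$$
The best order of accuracy thus requires a period exponential in $n$.

If the Hessian is Lipschitz throughout the search region, the exponent $1/6$ becomes $1/3$, and a new sparse dither attains this up to a doubly logarithmic factor. The lower bounds also hold for aperiodic deterministic dithers, with the recovery time in place of the period. If accuracy is required only in expectation for each fixed map, a randomly rotated dither of period $4n\bar d$ attains the order $n^{1/3}$.

## 1. Introduction

Extremum seeking (ES) locates the optimizer of an unknown map by adding a dither to the input and correlating the output with a demodulation signal. Its stability theory goes back to Krstić and Wang [1]. Explicit error bounds came with the time-delay approach to averaging, first for quadratic maps [2] and then for non-quadratic ones [3].

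A delay spoils the correlation on which ES relies. Two kinds of remedy have been studied:

- Predictor-based feedback compensates a known delay [4,5].
- Predictor-free feedback relies on a small gain and a suitable dither. Jbara, Fridman and Yang [6] use slow dithers for quadratic maps with unknown bounded delays. Li, Zhu and Su [7] treat non-quadratic maps with $n$ inputs, a known delay $D$, a delay uncertainty of size $\bar d$ and a disturbance of size $\nu^*$. Their square waves have period $\varepsilon\ge2^{n+1}\bar d$.

The question raised in [7] is how much delay ES can withstand. The results above are sufficient conditions for particular loops. They do not say whether another dither or filter would give the same accuracy under a much larger uncertainty.

This paper answers the question for loops that process the measurement linearly, when the disturbance is small. Under the assumptions of [7], Theorem 2 determines the best worst-case ultimate error within absolute constants for all $\varepsilon\ge16n^2\bar d$. Properly tuned, the dither of [7] has the best possible order of accuracy. Every periodic linear loop with that order of accuracy needs $\varepsilon/\bar d$ to be exponential in $n$.

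For maps whose Hessian is Lipschitz everywhere in the region, the required ratio lies between $e^{c\sqrt n}$ and $e^{C\sqrt n\ln n}$ for large $n$. Theorem 3 shows that aperiodic deterministic dithers pay the same price in recovery time. Theorem 4 shows that one random rotation removes the price, provided that the map does not depend on the rotation and a bound in expectation is accepted.

The closest work is in derivative-free optimization. Berahas et al. [8] bound the errors of particular gradient estimators under bounded noise. For central differences they obtain the order $n^{1/2}(L_2\nu^{*2})^{1/3}$. The lower bounds of [9,10] hold for randomized methods, so they cannot exceed what random directions attain. Loginov et al. [11] treat higher smoothness by perturbing a quadratic on a ball, and our proof of the term $n^{1/3}$ uses a map of that kind.

Our main contribution is the second term of the law, together with the dithers that attain it. The lower bound hides a direction from a finite set of samples, as in [12]. A related cost of determinism in nonsmooth optimization is studied in [13]. We combine this idea with a variant of Lasry–Lions regularization [14], Gaussian smoothing, and a disturbance that makes the closed loop exactly linear.

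**Notation:** $|\cdot|$ is the Euclidean norm or the induced operator norm, and $\#X$ is the cardinality of $X$. The coordinate vectors are $\mathbf e_i$, and $\mathbb E$ denotes expectation. The letters $c,C,c_0,C_1$ denote positive absolute constants. The first two may change from line to line.

## 2. Accuracy Limit of Scalar Case

We begin with one input, where delay turns out to cost no accuracy. The model and Lemma 1 are stated for $\theta\in\mathbb R^n$ so that Section 3 can reuse them. The controller receives
$$y(t)=q\big(\theta(t-D-d(t))\big)+\nu(t),\qquad 0\le d(t)\le\bar d,\quad|\nu(t)|\le\nu^*,\tag{1}$$
for $t\ge D$. The constants $D,\bar d,\nu^*>0$ are known. The signals $d$ and $\nu$ are arbitrary Borel functions within these bounds, and $\theta(t)=0$ for $t<0$.

**Assumption 1.** The map $q$ belongs to $C^2(\mathbb R^n)$. There is a point $\theta^*$ with $|\theta^*|\le\sigma_0<\sigma$ such that
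$$\Delta^{\rm T}\nabla q(\theta^*+\Delta)\le-\mu|\Delta|^2,\qquad|\Delta|\le\sigma .$$

**Assumption 2.** For $|\Delta|\le\sigma$,
$$|q(\theta^*+\Delta)|\le q_0,\qquad|\nabla^2q(\theta^*+\Delta)|\le L_1,\qquad|\nabla^2q(\theta^*+\Delta)-\nabla^2q(\theta^*)|\le L_2|\Delta| .$$

These are the assumptions of [3,7], written on a ball and with the derivative bounds merged into $L_1$. All constants are positive and known. We take $L_1\ge3\mu$ and $q_0\ge2\mu\sigma^2$, so that the class is not degenerate.

Let $\mathcal Q_1$ be this class of maps. Let $\mathcal Q_2\subset\mathcal Q_1$ consist of the maps whose Hessian is $L_2$-Lipschitz on the whole ball $|\theta-\theta^*|\le\sigma$. The index $\iota\in\{1,2\}$ selects the class.

The *ultimate bound* on $\mathcal Q_\iota$ of a controller with estimate $\hat\theta$ is
$$\mathrm{UB}=\limsup_{t\to\infty}\ \sup_{q\in\mathcal Q_\iota,\ d,\ \nu}|\hat\theta(t)-\theta^*| .\tag{2}$$
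The guarantees of [7] are of this uniform type. The natural units of dither amplitude and of error are
$$r_*=\Big(\frac{\nu^*}{L_2}\Big)^{1/3},\qquad e_*=\frac{(L_2\nu^{*2})^{1/3}}{\mu}=\frac{L_2r_*^2}{\mu}=\frac{\nu^*}{\mu r_*}.\tag{3}$$

All our upper bounds use the gradient controller
$$\theta(t)=\hat\theta(t)+S(t),\qquad\dot{\hat\theta}(t)=kM(t-D)y(t)\quad(t\ge D),\tag{4}$$
with $k>0$ and $\hat\theta(t)=0$ for $t\le D$.

We call an $\varepsilon$-periodic pair $(S,M)$ *guarded* if the period is divided into equal half-open slots of length at least $2\bar d$, the dither $S$ is constant on each slot, and $M$ vanishes on the first half of each slot. This device is taken from [7]. Whenever $M(t-D)\ne0$, the times $t-D-d(t)$ and $t-D$ then lie in the same slot.

**Lemma 1.** Let $(S,M)$ be guarded, with $|S|\le r$ and $|M|\le\bar M$. Let $q\in\mathcal Q_1$ satisfy
$$\Big|\frac1\varepsilon\int_0^\varepsilon M(t)\big[q(x+S(t))+\nu(t)\big]dt-\nabla q(x)\Big|\le\kappa R+\eta\tag{5}$$
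whenever $R=|x-\theta^*|\le\sigma-r$ and $|\nu|\le\nu^*$, where $\kappa,\eta\ge0$. Put
$$\delta_k=k\bar M(q_0+\nu^*)(D+\varepsilon),\qquad\mu_k=\mu-\kappa-\tfrac12k\varepsilon L_1^2,\qquad B_k=\frac{\eta+\bar ML_1\sigma\delta_k}{\mu_k},$$
and assume $\mu_k>0$, $B_k\le\sigma_0$ and $\sigma_0+2\delta_k<\sigma-r$.

Suppose that $q$ acts on the inputs applied from a time $t_1\ge0$ on, that $|\hat\theta(t_1)-\theta^*|\le\sigma_0$, and that all earlier plant outputs are bounded by $q_0$. Then all plant outputs are bounded by $q_0$, and
$$|\hat\theta(t)-\theta^*|\le B_k+2\delta_k+\sigma_0e^{-k\mu_k(t-t_1-D-2\varepsilon)},\qquad t\ge t_1.\tag{6}$$

*Proof:* See Appendix A.

The conditions at $t_1$ hold automatically when $t_1=0$ and the map is fixed. As $k\to0$, the constant $B_k+2\delta_k$ tends to $\eta/(\mu-\kappa)$.

To verify (5) we use the second difference of the gradient,
$$\omega(z,w)=\tfrac12\big[\nabla q(z+w)+\nabla q(z-w)\big]-\nabla q(z)=\tfrac12\int_0^1\big[\nabla^2q(z+tw)-\nabla^2q(z-tw)\big]w\,dt .$$
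When $z\pm w$ lie within $\sigma$ of $\theta^*$,
$$|\omega(z,w)|\le L_2\big(|z-\theta^*|+\tfrac12|w|\big)|w|\ \text{ on }\mathcal Q_1,\qquad|\omega(z,w)|\le\tfrac12L_2|w|^2\ \text{ on }\mathcal Q_2.\tag{7}$$
For a unit vector $u$ we also have
$$\frac{q(z+au)-q(z-au)}{2a}-u^{\rm T}\nabla q(z)=\int_0^1u^{\rm T}\omega(z,tau)\,dt.\tag{8}$$

Now let $n=1$. The dither of [7] has two slots, with $S=\pm a$ and with $M=\pm2/a$ on their second halves. By (7)–(8), it satisfies (5) with
$$\kappa=\tfrac12L_2a,\qquad\eta=\tfrac16L_2a^2+\nu^*/a.\tag{9}$$

**Theorem 1.** Let $n=1$ and $a=3^{1/3}r_*$. Assume $L_2a\le\mu$ and $a<\min\{\sigma_0,\sigma-\sigma_0\}$. On either class, every deterministic causal controller has
$$\mathrm{UB}\ge\frac{L_2a^2}{2\mu+4L_2a}.$$
For every $\varepsilon\ge4\bar d$, the controller (4) with the above dither has
$$\limsup_{k\to0}\mathrm{UB}\le\frac{L_2a^2}{2\mu-L_2a}.$$

*Proof:* See Appendix A.

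**Remark 1.** Both bounds are asymptotic to $(9/8)^{1/3}e_*$ as $\nu^*\to0$, and neither involves $D$ or $\bar d$. The constant is Kolmogorov's [15], and the optimality of central differences is classical [16]. Theorem 1 transfers these facts to the delayed loop.

## 3. Accuracy Limit of Vector Case

A *linear loop* is a controller of the form
$$\theta(t)=\hat\theta(t)+S(t),\qquad\hat\theta=\hat\theta_{\rm f}+\mathcal Ly,\qquad t\ge0.\tag{10}$$
Here $S$ and $\hat\theta_{\rm f}$ are fixed signals, $\mathcal L$ is a causal linear operator, and $y$ is extended by zero to $t<D$. All signals are Borel and locally bounded. Since $D>0$, the method of steps gives a unique solution. The loop is *$\varepsilon$-periodic* if $S$ has period $\varepsilon$ and $\mathcal L$ commutes with the shift by $\varepsilon$.

This class contains (4) with any dither, demodulator and gain. It allows washout filters, low-pass filters and predictors built on a fixed nominal Hessian. It excludes loops that process the measurement nonlinearly, such as Newton-based ES.

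We first construct a family of guarded dithers. Fix positive integers $s,K$ with $G=sK\le n$, and let $p=\lceil n/G\rceil\le2n/G$. Divide the indices $1,\dots,pG$ into $p$ *groups*, and divide each group into $s$ *blocks* of $K$ indices. Put $\mathbf e_i=0$ for $i>n$.

A *pattern* of a group selects one index $i_b$ and one sign in each of its blocks, and defines
$$\xi=\pm\mathbf e_{i_1}\pm\dots\pm\mathbf e_{i_s}.$$
Give each pattern of each group one slot, and set
$$S=a\xi\ \text{ on the slot},\qquad M=\frac{2pK}{a}\,\xi\ \text{ on its second half},\tag{11}$$
with $M=0$ on the first half. The pair is guarded if
$$\varepsilon\ge2p(2K)^s\bar d.\tag{12}$$
With $r=a\sqrt s$, we have $|S|\le r$ and $|M|\le4n/r$. The choice $s=n$, $K=1$ gives the dither of [7]. The choice $s=K=1$ perturbs one coordinate at a time.

Let $\mathbb E_g$ denote the average over the patterns of group $g$. For a unit vector $u$, let $u_g$ be its part in that group. Since $\mathbb E_g(u^{\rm T}\xi)^2=|u_g|^2/K$, the disturbance contributes to (5), in the direction $u$, at most
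$$\frac{K\nu^*}a\sum_g\mathbb E_g|u^{\rm T}\xi|\le\frac{\sqrt{Kp}\,\nu^*}{a}\le\frac{\sqrt{2n}\,\nu^*}{r}.\tag{13}$$

Let the index $i\le n$ belong to group $g$, and let $\xi'$ be $\xi$ with the block of $i$ removed. The $i$th component of the undisturbed average in (5) is
$$\mathbb E_g\,\frac{q(x+a\xi'+a\mathbf e_i)-q(x+a\xi'-a\mathbf e_i)}{2a}.$$
Put $\bar\omega(\ell)=L_2(R+2r)\ell$ on $\mathcal Q_1$ and $\bar\omega(\ell)=L_2\ell^2$ on $\mathcal Q_2$. Using (7), we pass from this average to $\nabla q(x)$ in three steps.

1. Replace the quotient by $\partial_iq(x+a\xi')$. By (8), this costs at most $\bar\omega(a)$ in each component.
2. Replace $\xi'$ by $\xi$ under $\mathbb E_g$. The vector $\xi-\xi'$ is symmetric and independent of $\xi'$, so this also costs at most $\bar\omega(a)$ in each component.
3. Replace $\mathbb E_g\nabla q(x+a\xi)$ by $\nabla q(x)$. Since $\xi$ is symmetric, this costs at most $\bar\omega(r)$ in norm for the *whole group*.

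The total is at most $2\sqrt n\,\bar\omega(a)+\sqrt p\,\bar\omega(r)$. On $\mathcal Q_\iota$ we take $K=s^{\iota-1}$, so that $G=s^\iota$. In both cases the total is then at most $4\sqrt{n/G}\,L_2(R+2r)r$. Adding (13) and choosing $r=G^{1/6}r_*$, we obtain (5) with
$$\kappa=4\sqrt n\,L_2r_*,\qquad\eta=10\sqrt n\,s^{-\iota/6}\mu e_*.\tag{14}$$

We call the disturbance *small* if
$$n^2r_*\le c_0\min\{\sigma_0,\ \sigma-\sigma_0,\ \mu/L_2\},\tag{15}$$
where $c_0$ is a sufficiently small absolute constant. This condition does not involve $\varepsilon$, $D$ or $\bar d$. It implies $n^2e_*\le c_0r_*$.

For $N>0$, put $m=\ln(N+3)$ and
$$\Phi_\iota(N)=\max\Big\{n^{1/3},\frac{n^{1/2}}{m^{\iota/6}}\Big\},\qquad\bar\Phi_1=\Phi_1,\qquad\bar\Phi_2(N)=\max\Big\{n^{1/3},\ n^{1/2}\Big(\frac{\ln m}{m}\Big)^{1/3}\Big\}.$$

**Theorem 2.** Under (15), the following hold on $\mathcal Q_\iota$ for $\iota=1,2$.

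(i) For every $\varepsilon>0$, every $\varepsilon$-periodic linear loop has
$$\mathrm{UB}\ge c\,\Phi_\iota(\varepsilon/\bar d)\,e_* .$$

(ii) Let $s^\iota\le n$, $K=s^{\iota-1}$ and $a=s^{\iota/6-1/2}r_*$, and let (12) hold. For all sufficiently small $k$, the loop (4), (11) has
$$\mathrm{UB}\le14\sqrt n\,s^{-\iota/6}e_* .$$

(iii) If $\varepsilon\ge16n^2\bar d$, a suitable $s$ in (ii) gives
$$\mathrm{UB}\le C\,\bar\Phi_\iota(\varepsilon/\bar d)\,e_* .$$

*Proof:* Parts (ii)–(iii) are proved in Appendix A and part (i) in Appendix B.

**Remark 2.** By (i), a periodic linear loop can guarantee the accuracy $\gamma e_*$ only if
$$\varepsilon/\bar d\ \ge\ \exp\big((c\sqrt n/\gamma)^{6/\iota}\big)-3 .$$
The best possible order is $\gamma\asymp n^{1/3}$. On $\mathcal Q_1$ it requires $\ln(\varepsilon/\bar d)$ of order $n$, and the dither of [7] attains it with $a=n^{-1/3}r_*$. On $\mathcal Q_2$ it requires $\ln(\varepsilon/\bar d)$ of order at least $\sqrt n$. The choice $s=K=\lfloor\sqrt n\rfloor$ attains it with order $\sqrt n\ln n$.

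Neither imperfection forces an exponential period alone. If $\bar d=0$, then (12) holds for every period. If $\nu^*=0$, the choice $s=K=1$ with small $a$ and $k$ gives arbitrarily small error at period $4n\bar d$.

One might hope to avoid the restriction with a quasi-periodic, chaotic or pseudo-random dither. To cover these, we measure how fast the loop follows a change of the map. A loop *recovers within time $T$ to accuracy $E$* on $\mathcal Q_\iota$ if two conditions hold for all $d$ and $\nu$:

- For a fixed map of the class, $|\hat\theta(t)-\theta^*|\le E$ for $t\ge T$.
- Suppose that at a time $t_1\ge T$ the map is replaced by another one of the class, whose optimizer is at most $\sigma_0/2$ away. Then $\hat\theta(t)$ is within $E$ of the new optimizer for $t\ge t_1+T$.

Define
$$Z=\frac{L_1\sigma}{\mu e_*},\qquad\Pi=64n^2Z^3\Big(1+\frac{q_0}{\nu^*}\Big).$$

**Theorem 3.** Under (15), the following hold on $\mathcal Q_\iota$ for $\iota=1,2$.

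(i) If a linear loop, periodic or not, recovers within time $T>0$ to accuracy $E$, then $E\ge c\,\Phi_\iota(T/\bar d)\,e_*$.

(ii) If $T\ge2\Pi D+4\Pi^2\bar d$, some loop (4), (11) recovers within time $T$ to accuracy $C\,\bar\Phi_\iota(T/\bar d)\,e_*$.

*Proof:* Part (ii) is proved in Appendix A and part (i) in Appendix B.

The maps behind the terms $n^{1/2}m^{-\iota/6}$ depend on the dither. The next result shows that this dependence is essential.

**Theorem 4.** Assume (15), $n\ge2$ and $\varepsilon\ge4n\bar d$. In (11), take $s=K=1$ and $a=n^{1/6}r_*$. Replace $\mathbf e_i$ by $O\mathbf e_i$, where the orthogonal matrix $O$ is drawn once from the Haar distribution. For all sufficiently small $k$ and every fixed $q\in\mathcal Q_1$,
$$\mathbb E_O\Big[\limsup_{t\to\infty}\ \sup_{d,\nu}|\hat\theta(t)-\theta^*|\Big]\le3n^{1/3}e_* .$$

*Proof:* See Appendix A.

**Remark 3.** Random orthogonal directions are a known tool [8,17], and so is the noise gain $\sqrt n/r$ of spherical averaging [10]. Theorem 4 shows that a single frame, repeated forever, suffices in the delayed loop. The delay and the disturbance may depend on that frame.

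## 4. Examples

### 4.1. Scalar Case

The scalar example of [7] is $q(\theta)=\theta^3/3-\theta$. Its constants, in our notation, are $\sigma=1.7$, $\sigma_0=1.6$, $\mu=0.3$, $q_0=3.861$, $L_1=5.4$, $L_2=2$ and $\nu^*=0.0002$.

Theorem 1 applies with $a\approx0.0669$. No deterministic controller can guarantee an error below $0.0078$ on this class. The loop (4) guarantees $0.0193$ for any $D$ and $\bar d$, provided that $\varepsilon\ge4\bar d$ and $k$ is small enough. The bound $0.732$ reported in [7] is certified at the fixed gain $k=0.002$, whereas ours is a small-gain bound.

### 4.2. Vector Case

Table 1 evaluates (12) and the factor $\sqrt n\,s^{-\iota/6}$ of Theorem 2(ii) for $n=100$. The absolute constants have not been optimized, so the last column indicates orders only.

**Table 1.** Dithers (11) for $n=100$.

| Class | $s$ | $K$ | Smallest $\varepsilon/\bar d$ in (12) | $\sqrt n\,s^{-\iota/6}$ |
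|---|---|---|---|---|
| $\mathcal Q_1$ | 1 | 1 | $400$ | 10.0 |
| $\mathcal Q_1$ | 10 | 1 | $2.0\times10^{4}$ | 6.8 |
| $\mathcal Q_1$, dither of [7] | 100 | 1 | $2.5\times10^{30}$ | 4.6 |
| $\mathcal Q_2$ | 5 | 5 | $8.0\times10^{5}$ | 5.8 |
| $\mathcal Q_2$ | 10 | 10 | $2.0\times10^{13}$ | 4.6 |

## 5. Conclusion

For periodic linear ES loops with a small disturbance and $\varepsilon\ge16n^2\bar d$, we have determined how delay uncertainty limits worst-case accuracy. The law is sharp within absolute constants under the assumptions of [7], and within a doubly logarithmic factor for maps with a Lipschitz Hessian. Under the assumptions of [7], a uniform guarantee of the best order needs an exponential period or recovery time. A guarantee in expectation for each fixed map needs only a period linear in $n$. Large disturbances and nonlinear loops with several inputs are not covered.

## Appendix A. Proofs of Lemma 1, Theorem 1 and the Upper Bounds

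**Proof of Lemma 1.** Let $t_2\in(t_1,\infty]$ be the first time after $t_1$ at which $|\hat\theta-\theta^*|=\sigma-r$. Up to $t_2$, all plant outputs are bounded by $q_0$. Hence $\hat\theta$ moves by at most $\delta_k$ on any interval of length $D+\varepsilon$ that ends by $t_2$.

Put $x_j=\hat\theta(D+j\varepsilon)$, $R_j=|x_j-\theta^*|$ and $j_1=\lceil t_1/\varepsilon\rceil$. For $t_1\le t\le\min\{t_2,D+j_1\varepsilon\}$, the error is at most $\sigma_0+\delta_k$, and (6) holds.

Let $j\ge j_1$ and $D+(j+1)\varepsilon\le t_2$. By the guard property, the measurements used between $x_j$ and $x_{j+1}$ come from inputs applied during $[j\varepsilon,(j+1)\varepsilon)$. Each such input is within $\delta_k$ of $x_j+S(t-D)$.

Assumption 1 gives $\nabla q(\theta^*)=0$, so $|\nabla q(x)|\le L_1|x-\theta^*|\le L_1\sigma$ on the ball. By (5),
$$|x_{j+1}-x_j-k\varepsilon\nabla q(x_j)|\le k\varepsilon(\kappa R_j+\eta+\bar ML_1\sigma\delta_k).$$
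Moreover,
$$|x_j+k\varepsilon\nabla q(x_j)-\theta^*|\le\sqrt{1-2k\varepsilon\mu+k^2\varepsilon^2L_1^2}\;R_j\le\big(1-k\varepsilon\mu+\tfrac12k^2\varepsilon^2L_1^2\big)R_j .$$
Therefore
$$R_{j+1}\le(1-k\varepsilon\mu_k)R_j+k\varepsilon\mu_kB_k,\qquad 0\le1-k\varepsilon\mu_k<1 .$$
It follows that $R_j\le\sigma_0+\delta_k$ and $R_j\le B_k+(\sigma_0+\delta_k)e^{-k\mu_k(j-j_1)\varepsilon}$.

Within a period, the error grows by at most $\delta_k$. It thus never exceeds $\sigma_0+2\delta_k<\sigma-r$. Hence $t_2=\infty$, and (6) follows. ∎

**Proof of Theorem 1.** For $a^3=3\nu^*/L_2$, formula (9) gives $\eta=L_2a^2/2$ and $\eta/(\mu-\kappa)\le a<\sigma_0$. Lemma 1 gives the upper bound.

For the lower bound, let $\phi(\theta)=\frac12L_2(a^2\theta-\theta^3/3)$ on $[-a,a]$, and extend it by $\phi(\theta+2a)=-\phi(\theta)$. This function is odd and of class $C^2$. It satisfies $|\phi|\le\nu^*$ and $|\phi''|\le L_2a$, and $\phi''$ is $L_2$-Lipschitz.

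The maps
$$q_\pm(\theta)=-\tfrac12(\mu+L_2a)\theta^2\pm\phi(\theta)$$
satisfy $-\mu-2L_2a\le q_\pm''\le-\mu$ and $q_\pm'(0)=\pm L_2a^2/2$. Their optimizers are therefore $\pm\theta_0$, where
$$\frac{L_2a^2}{2\mu+4L_2a}\le\theta_0\le\frac a2 .$$
Their maximal value lies in $[0,\nu^*]$, and $\nu^*\le\mu\sigma^2$. Hence $q_\pm\in\mathcal Q_2$.

With $d=0$ and $\nu(t)=\mp\phi(\theta(t-D))$, the two maps produce the same measurement and the same estimate. At each time, one of the two errors is at least $\theta_0$. ∎

**Proof of Theorem 2(ii)–(iii).** By (14)–(15), we have $\kappa\le\mu/4$, $\eta/(\mu-\kappa)<\sigma_0$ and $r<\sigma-\sigma_0$. Lemma 1 gives (ii), since $10/(3/4)<14$.

For (iii), let $N=\varepsilon/\bar d\ge16n^2$. Take the largest $s\ge1$ with $s^\iota\le n$ and $(2s^{\iota-1})^s\le2\sqrt N$. Then (12) holds, because $2p\cdot2\sqrt N\le4n\sqrt N\le N$.

If $(s+1)^\iota>n$, then $s^\iota\ge n/4$, and (ii) gives $\mathrm{UB}\le Cn^{1/3}e_*$. Otherwise
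$$(s+1)\ln\big(2(s+1)^{\iota-1}\big)>\ln(2\sqrt N)\ge m/2 .$$
This gives $s\ge cm$ for $\iota=1$ and $s\ge cm/\ln m$ for $\iota=2$. ∎

**Proof of Theorem 3(ii).** Take $\varepsilon=\sqrt{T\bar d}$. Then $\varepsilon\ge2\Pi\bar d\ge16n^2\bar d$ and $T\ge\Pi(D+\varepsilon)$. Choose $s$ as in the last proof, and let
$$k=\frac{4Z}{\Pi\mu(D+\varepsilon)} .$$
We have $\bar M\le4n/r_*$, $e_*\le r_*$ and $Z\ge L_1/\mu$. Together with (3), these give
$$\delta_k\le\frac{e_*}{4nZ^2},\qquad\bar ML_1\sigma\delta_k\le\mu e_*,\qquad\tfrac12k\varepsilon L_1^2\le\frac{\mu}{32},\qquad\mu_k\ge\frac\mu2 .$$
By (15), Lemma 1 applies. Also $k\mu_k(T-D-2\varepsilon)\ge Z\ge\sigma_0/e_*$. For $t\ge t_1+T$, the right side of (6) is therefore at most
$$E=25\sqrt n\,s^{-\iota/6}e_* .$$
Since $E\le\sigma_0/2$, Lemma 1 applies both at $t_1=0$ and at a switching time $t_1\ge T$. Finally,
$$E\le C\bar\Phi_\iota\big(\sqrt{T/\bar d}\,\big)e_*\le2C\bar\Phi_\iota(T/\bar d)e_* .$$
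∎

**Proof of Theorem 4.** Here $r=a$. Let $b_x(u)$ denote the left side of (8) at $z=x$. It does not change when $q$ is replaced by the remainder $\tilde q$ of its quadratic Taylor polynomial at $\theta^*$. This remainder satisfies $|\nabla\tilde q(z)|\le\frac12L_2|z-\theta^*|^2$.

If $R\le r$, this gradient bound gives
$$|b_x(u)-b_{\theta^*}(u)|\le2L_2rR+\tfrac12L_2R^2 .$$
If $R\ge r$, then (7)–(8) give $|b_x(u)|\le L_2rR$. In both cases $|b_x(u)|\le|b_{\theta^*}(u)|+3L_2rR$.

Together with the first inequality of (13), this proves (5) with
$$\kappa=3\sqrt nL_2r\le\frac\mu4,\qquad\eta=\Big(\sum_{i=1}^nb_{\theta^*}(O\mathbf e_i)^2\Big)^{1/2}+\frac{\sqrt n\,\nu^*}{r}.$$
Since $|b_{\theta^*}|\le L_2r^2/6$, we always have $\eta\le2n\mu e_*$. Hence Lemma 1 applies for small $k$, uniformly in $q$ and $O$.

The function $b_{\theta^*}$ is odd, and its gradient is bounded by $L_2r^2/2$ on the unit sphere. The Poincaré inequality on that sphere has constant $1/(n-1)$. It follows that
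$$\mathbb E\eta\le\sqrt{\frac n{n-1}}\,\frac{L_2r^2}2+\frac{\sqrt n\,\nu^*}r\le(1+2^{-1/2})\,n^{1/3}\mu e_* .$$
Since $\frac43(1+2^{-1/2})<3$, the claim follows. ∎

## Appendix B. Proof of the Lower Bounds in Theorems 2 and 3

We use three standard facts.

- If $f$ is finite and convex, then $b\mapsto\min_z\{f(z)+\frac12|b-z|^2\}$ is convex and has a 1-Lipschitz gradient [18].
- If $w\sim\mathcal N(0,I/m)$ and $F$ is Lipschitz, then $\operatorname{Var}F(w)\le\mathbb E|\nabla F(w)|^2/m$. This is the Gaussian Poincaré inequality [19].
- The expected maximum of $N$ standard normal variables is at most $\sqrt{2\ln N}$ [19].

The key lemma constructs a smooth function with a large slope at the origin to which a given linear estimator responds only weakly.

**Lemma 2.** There is an absolute constant $C_1\ge1$ with the following property. Let $X\subset\mathbb R^n$ be finite with $0\in X$, and let $\lambda_x\in\mathbb R^n$ for $x\in X$. Assume one of the two cases

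- (A) $\max\{1,\ln\#X\}\le m\le n$ and $\Gamma=\sqrt m$;
- (B) $m=n$ and $\Gamma=1$.

Then there are $v\in\mathbb R^n$ and $\varphi\in C^\infty(\mathbb R^n)$ such that:

(a) $\varphi(x)=v^{\rm T}x$ for $|x|\le1$, and $\frac12\sqrt{n/m}\le|v|\le5\sqrt{n/m}$;

(b) $|\nabla^2\varphi|\le C_1$ on $\mathbb R^n$, and $\nabla^2\varphi$ is $C_1\Gamma$-Lipschitz;

(c) $|\varphi(x)|\le C_1$ and $|\nabla\varphi(x)|\le C_1\sqrt{n/m}$ for $x\in X$;

(d) $\big|\sum_xv^{\rm T}\lambda_x\,\varphi(x)\big|\le166\,|v|\,(nm)^{-1/2}\sum_x|\lambda_x|$.

*Proof.* Let $v$ and $w$ be independent with law $\mathcal N(0,I/m)$. Fix a smooth cutoff $\chi(x)=\chi_0(|x|^2)\in[0,1]$ that equals 1 for $|x|\le1$ and 0 for $|x|\ge2$. Its first three derivatives are bounded in operator norm, independently of $n$.

*Case (A).* Define the seminorm
$$\|b\|_X=\max_{x\ne x'\in X}\frac{b^{\rm T}(x-x')}{|x-x'|},$$
with value 0 if $X=\{0\}$. It is 1-Lipschitz, so the two Gaussian facts give
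$$\mathbb E\|w\|_X\le2,\qquad\mathbb E\|w\|_X^2\le5.\tag{b.1}$$

Let
$$f(b)=\max_{x'\in X}\big\{b^{\rm T}x'-\tfrac12|x'|^2\big\},\qquad J(b)=\min_z\big\{f(z)+\tfrac12|b-z|^2\big\}.$$
For $x\in X$, expanding the squares gives $f(x+z)=\frac12|x|^2+z^{\rm T}x+f_x(z)$, where
$$f_x(z)=\max_{x'\in X}\big\{z^{\rm T}(x'-x)-\tfrac12|x'-x|^2\big\}\in\big[0,\tfrac12\|z\|_X^2\big].$$
Consequently,
$$J(2x+b)=|x|^2+b^{\rm T}x+J_x(b),\qquad J_x(b)=\min_z\big\{f_x(z)+\tfrac12|b-z|^2\big\}.\tag{b.2}$$
We have $0\le J_x\le f_x$. A nonnegative function with a 1-Lipschitz gradient satisfies $|\nabla J_x|^2\le2J_x$. Hence
$$0\le J_x(b)\le\tfrac12\|b\|_X^2,\qquad|\nabla J_x(b)|\le\|b\|_X.\tag{b.3}$$

Let $\bar J(b)=\mathbb E_wJ(b+w)$. This function is smooth, and $0\le\nabla^2\bar J\le I$. For unit vectors $u$ and $u'$, the derivative of $u^{\rm T}\nabla^2\bar J\,u$ along $u'$ equals
$$m\,\mathbb E_w\big[u^{\rm T}\nabla^2J(b+w)u\cdot w^{\rm T}u'\big],$$
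whose modulus is at most $\sqrt m$. Thus $\nabla^2\bar J$ is $\sqrt m$-Lipschitz.

For all $x\in\mathbb R^n$, define
$$\Psi_v(x)=\tfrac12\big[\bar J(2x+v)-\bar J(2x-v)\big],\qquad\varphi(x)=v^{\rm T}x-(1-\chi(x))\Psi_v(x).$$
For every $v$, we have $|\nabla^2\Psi_v|\le2$, and $\nabla^2\Psi_v$ is $8\sqrt m$-Lipschitz. For $x\in X$, identity (b.2) gives
$$\rho_x(v):=v^{\rm T}x-\Psi_v(x)=\tfrac12\mathbb E_w\big[J_x(w-v)-J_x(w+v)\big],$$
$$\nabla\Psi_v(x)=\mathbb E_w\big[\nabla J_x(w+v)-\nabla J_x(w-v)\big].$$
By (b.1) and (b.3),
$$|\rho_x(v)|\le\tfrac12(\|v\|_X^2+5),\qquad|\nabla_v\rho_x(v)|\le\|v\|_X+2,\qquad|\nabla\Psi_v(x)|\le2\|v\|_X+4.\tag{b.4}$$

The function $\rho_x$ is odd in $v$, so it has mean zero. The Poincaré inequality gives
$$\mathbb E\rho_x(v)^2\le\mathbb E(\|v\|_X+2)^2/m\le17/m .$$
On $X$ we have $\varphi(x)=\chi(x)v^{\rm T}x+(1-\chi(x))\rho_x(v)$. Where $\chi(x)\ne0$, we also have $\mathbb E(v^{\rm T}x)^2\le4/m$. Therefore
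$$\mathbb E\varphi(x)^2\le17/m,\qquad x\in X.\tag{b.5}$$

Suppose now that $\|v\|_X\le40$ and $|v|\le5\sqrt{n/m}$. Since $0\in X$, the bounds (b.4) and $|\nabla^2\Psi_v|\le2$ show that $\Psi_v$ and $\nabla\Psi_v$ are bounded by absolute constants on $|x|\le2$. The product rule gives (b). Property (c) follows from (b.4) and from $|v^{\rm T}x|\le40|x|$ on $X$.

*Case (B).* Take $\varphi(x)=\chi(x)v^{\rm T}x$. Then (b.5) holds, and $|v|\le5$ implies (b) and (c).

*Choice of $v$.* By (b.5) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_x|v^{\rm T}\lambda_x||\varphi(x)|\le\frac{\sqrt{17}}m\sum_x|\lambda_x| .$$
By Markov's inequality, each of the following events has probability at most $1/20$:

- the sum on the left exceeds $83\sum_x|\lambda_x|/m$;
- $|v|>5\sqrt{n/m}$;
- in case (A), $\|v\|_X>40$.

By the Paley–Zygmund inequality, the event $|v|\ge\frac12\sqrt{n/m}$ has probability at least $\frac9{16}\frac n{n+2}\ge\frac3{16}>\frac3{20}$. Some $v$ in this event therefore avoids the three others. It satisfies (a)–(d). ∎

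We now treat both theorems together.

- In the *periodic case*, put $N=\varepsilon/\bar d$ and take any $E>\mathrm{UB}$.
- In the *recovery case*, put $N=T/\bar d$ and let $E$ be the given accuracy.

We must show that $E\ge c\,\Phi_\iota(N)e_*$. Since $\Phi_\iota\le\sqrt n$, we may assume $E\le\sqrt n\,e_*$.

**Step 1: the sampled loop.** Put $N'=\lceil N\rceil$ and $\tau=N\bar d/N'\le\bar d$. Take the sample-and-hold delay
$$d(t)=t-D-j\tau\quad\text{on }I_j=[D+j\tau,\ D+(j+1)\tau),\qquad j\ge0,$$
and use disturbances with a constant value $\nu_j$ on each $I_j$.

Write $x_j=S(j\tau)$ and $z_j=\hat\theta(j\tau)$. On $I_j$ the measurement is $y_j=q(x_j+z_j)+\nu_j$. By linearity and causality,
$$z_j=\hat\theta_{\rm f}(j\tau)+\sum_{i<j}\ell_{j,i}\,y_i,\qquad\ell_{j,i}=(\mathcal L\mathbf 1_{I_i})(j\tau).$$
Define $w_j=y_j+\mu|x_j|^2+2\mu x_j^{\rm T}z_j$. Substituting and solving the triangular system gives
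$$z_j=\bar z_j+\sum_{i<j}\Lambda_{j,i}w_i,\qquad\Lambda_{j,i}=\ell_{j,i}-2\mu\sum_{i<l<j}\ell_{j,l}\,x_l^{\rm T}\Lambda_{l,i}.\tag{b.6}$$
The vectors $\bar z_j$ and $\Lambda_{j,i}$ depend on neither the map nor the disturbance. In the periodic case, $x_{j+N'}=x_j$ and $\Lambda_{j+N',i+N'}=\Lambda_{j,i}$.

For a map of the form $q(\theta)=-\mu|\theta|^2+\psi(\theta)$,
$$w_j=\psi(x_j+z_j)-\mu|z_j|^2+\nu_j.\tag{b.7}$$

Choose $j_0\ge N'$ such that $|z_j-\theta^*|\le E$ for all $j\ge j_0$, all fixed maps of the class and all admissible disturbances. This is possible by (2) or by the definition of recovery. Below we take $\nu_j=0$ for $j<j_0$ and define the later values recursively. This is legitimate because $z_j$ depends only on $\nu_i$ with $i<j$.

**Step 2: an accurate loop has a small gain.** Take $\psi=0$. For $j\ge j_0$, take $\nu_j=\mu|z_j|^2+\zeta_j$ with arbitrary $|\zeta_j|\le\nu^*/2$. By induction, $|z_j|\le E$ and this disturbance is admissible, since $\mu E^2\le\nu^*/2$ by (15). By (b.7), $w_j=\zeta_j$.

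Denote the run with $\zeta=0$ by $(z_j^0,w_j^0)$. Comparing the runs with $\zeta$ and $-\zeta$ gives $\big|\sum_{j_0\le i<j}\Lambda_{j,i}\zeta_i\big|\le E$. Choosing the signs of the $\zeta_i$, we obtain
$$\sum_{j_0\le i<j}|u^{\rm T}\Lambda_{j,i}|\le\frac{2E}{\nu^*}\quad\text{for every unit vector }u.\tag{b.8}$$
The mean of $|u^{\rm T}\Lambda|$ over the unit sphere is at least $\sqrt{2/(\pi n)}\,|\Lambda|$. Hence
$$\sum_{j_0\le i<j}|\Lambda_{j,i}|\le\frac{3\sqrt n\,E}{\nu^*}.\tag{b.9}$$

**Step 3: the hard map.** Fix $(m,\Gamma)$ as in case (B) of Lemma 2. Alternatively, if $\ln(N+3)\le n$, fix them as in case (A) with $m=\ln(N+3)$. Put
$$A=\sqrt m\,\nu^*,\qquad r=\big(2C_1\Gamma^{\iota-1}\sqrt m\big)^{1/3}r_* .$$
Then $r_*\le r\le(2C_1n)^{1/3}r_*$. We define the data of Lemma 2 as follows.

- *Periodic case.* When $j\ge l\ge1$ and $j$ is a multiple of $N'$, the vector $\Lambda^{(l)}=\Lambda_{j,j-l}$ does not depend on $j$. By (b.9), these vectors are absolutely summable. Extend $x_i$ periodically to negative $i$. Let $X=\{0\}\cup\{x_i/r:i\in\mathbb Z\}$, and let $\lambda_x$ be the sum of the $\Lambda^{(l)}$ with $x_{-l}=rx$.
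- *Recovery case.* Put $j_1=j_0+N'$ and $X=\{0\}\cup\{x_i/r:j_0\le i<j_1\}$. Let $\lambda_x$ be the sum of the $\Lambda_{j_1,i}$ with $j_0\le i<j_1$ and $x_i=rx$.

In both cases $\#X\le N+2$ and $\sum_x|\lambda_x|\le3\sqrt nE/\nu^*$. Take $v$ and $\varphi$ from Lemma 2, and set
$$\psi(\theta)=A\varphi(\theta/r),\qquad q(\theta)=-\mu|\theta|^2+\psi(\theta),\qquad\theta^*=\frac{Av}{2\mu r}.$$
By (a) and (3),
$$\frac{\sqrt n\,r_*}{4r}\,e_*\le|\theta^*|\le\frac52\sqrt n\,e_*.\tag{b.10}$$

We check that $q\in\mathcal Q_\iota$. By (15), $|\theta^*|\le\frac12\min\{r,\sigma_0\}$. Since $\psi$ is linear on $|\theta|\le r$, we have $\nabla q(\theta^*)=0$ and $q(\theta^*)=\mu|\theta^*|^2$. By (b) and (15),
$$|\nabla^2\psi|\le C_1A/r^2\le L_2r/2\le\mu .$$
Thus $-3\mu I\le\nabla^2q\le-\mu I$. This gives Assumption 1 and the first two bounds of Assumption 2.

The difference $\nabla^2q(\theta^*+\Delta)-\nabla^2q(\theta^*)$ vanishes for $|\Delta|\le r/2$. For larger $\Delta$, its norm is at most $L_2r/2\le L_2|\Delta|$. If $\iota=2$, the Hessian also has Lipschitz constant at most $C_1\Gamma A/r^3=L_2/2$. Hence $q\in\mathcal Q_\iota$.

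**Step 4: a disturbance that linearizes the loop.** With this map, take
$$\nu_j=\mu|z_j|^2-\psi(x_j+z_j)+\psi(x_j).\tag{b.11}$$
By (b.7), this makes $w_j=\psi(x_j)$. If $x_j/r\in X$, property (c) gives $|\nabla\psi(x_j)|\le C_1\sqrt n\,\mu e_*$. If in addition $|z_j|\le4C_1ne_*$, then (15) gives
$$|\nu_j|\le\tfrac32\mu|z_j|^2+C_1\sqrt n\,\mu e_*|z_j|\le28C_1^2n^2\mu e_*^2\le\nu^*.\tag{b.12}$$

*Periodic case.* Use $q$ from the start, and use (b.11) for all $j\ge j_0$. By induction, $|z_j|\le|\theta^*|+E\le4\sqrt n\,e_*$, and (b.12) shows that the disturbance is admissible. By (b.6),
$$z_j-z_j^0=\sum_{i<j_0}\Lambda_{j,i}(w_i-w_i^0)+\sum_{j_0\le i<j}\Lambda_{j,i}\psi(x_i).$$
Let $j\to\infty$ along multiples of $N'$. The first sum tends to zero, because $\Lambda^{(l)}\to0$. The second tends to $A\sum_x\lambda_x\varphi(x)$. Since $|z_j-\theta^*|\le E$ and $|z_j^0|\le E$,
$$\Big|A\sum_x\lambda_x\varphi(x)-\theta^*\Big|\le2E.\tag{b.13}$$

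*Recovery case.* Switch from $-\mu|\theta|^2$ to $q$ at $t_1=j_0\tau\ge T$. Use (b.11) for $j_0\le j<j_1$, and zero disturbance afterwards. By induction on $j\le j_1$,
$$z_j=z_j^0+\sum_{j_0\le i<j}\Lambda_{j,i}\psi(x_i).$$
Indeed, this formula, (b.8) and (c) give
$$|z_j|\le E+2C_1AE/\nu^*\le3C_1ne_* ,$$
so for $j<j_1$ the next disturbance value is admissible by (b.12). Since $j_1\tau=t_1+T$, we have $|z_{j_1}-\theta^*|\le E$. Hence (b.13) holds again.

**Step 5: conclusion.** Project (b.13) onto $v/|v|$, which is the direction of $\theta^*$. By (d),
$$|\theta^*|\le2E+A\cdot\frac{166}{\sqrt{nm}}\cdot\frac{3\sqrt n\,E}{\nu^*}=500E .$$
With (b.10), this gives
$$E\ge c\sqrt n\,\big(\Gamma^{\iota-1}\sqrt m\big)^{-1/3}e_* .$$
Case (B) yields $E\ge cn^{1/3}e_*$. Case (A) yields $E\ge cn^{1/2}\ln^{-\iota/6}(N+3)\,e_*$ when $\ln(N+3)\le n$. When $\ln(N+3)>n$, the second bound follows from the first. This proves Theorem 2(i) and Theorem 3(i). ∎

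## References

[1] M. Krstić, H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, Automatica 36 (2000) 595–601.

[2] Y. Zhu, E. Fridman, Extremum seeking via a time-delay approach to averaging, Automatica 135 (2022) 109965.

[3] G. Pan, Y. Zhu, E. Fridman, Z. Wu, Extremum seeking of general nonlinear static maps: A time-delay approach, Automatica 166 (2024) 111710.

[4] T. R. Oliveira, M. Krstić, D. Tsubakino, Extremum seeking for static maps with delays, IEEE Trans. Automat. Control 62 (2017) 1911–1926.

[5] M. Malisoff, M. Krstić, Multivariable extremum seeking with distinct delays using a one-stage sequential predictor, Automatica 129 (2021) 109462.

[6] A. Jbara, E. Fridman, X. Yang, Extremum seeking of static maps in the presence of unknown large time-varying delays, arXiv:2604.04754.

[7] J. Li, Y. Zhu, H. Su, On delay-robustness of extremum seeking of nonlinear static maps with small disturbance, arXiv:2609.16523.

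[8] A. S. Berahas, L. Cao, K. Choromanski, K. Scheinberg, A theoretical and empirical comparison of gradient approximations in derivative-free optimization, arXiv:1905.01332.

[9] A. Risteski, Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, in: Advances in Neural Information Processing Systems 29, 2016.

[10] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov, Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization, arXiv:2306.16371.

[11] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov, Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions, arXiv:2610.05517.

[12] I. Bárány, Z. Füredi, Computing the volume is difficult, Discrete Comput. Geom. 2 (1987) 319–326.

[13] G. Kornowski, The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837.

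[14] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

[15] A. N. Kolmogorov, On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval, Uchen. Zap. Moskov. Gos. Univ. 30 (1939).

[16] S. B. Stechkin, Best approximation of linear operators, Math. Notes 1 (1967) 91–99.

[17] K. Choromanski, M. Rowland, V. Sindhwani, R. Turner, A. Weller, Structured evolution with compact architectures for scalable policy optimization, in: International Conference on Machine Learning, 2018.

[18] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[19] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.
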